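# DC Decompositions of Optimal Order for a Smooth Gauge of a Vector-Valued DC Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanquero and Carrizosa gave an explicit DC decomposition of $\gamma\circ f$, where $\gamma$ is a gauge on $\mathbb R^m$ and $f$ is a DC mapping. Its Lipschitz constant can grow linearly with $m$. Assuming that the domain is bounded and the convex parts of $f$ are Lipschitz, we extend their formula to a family of nonlinear decompositions that exploit a lower bound $r>0$ for $\gamma\circ f$. If no such bound is known, the same formulas decompose $\max\{\gamma\circ f,r\}$. For gauges with a quadratic modulus of smoothness, and for $L_p$-norms with $1<p<\infty$, the resulting Lipschitz constant is the least possible in the worst case, up to a factor depending only on the smoothness constant or on $p$. For the Euclidean norm, with unit data and fixed $r$, the order drops from $m$ to $m^{2/3}$. We also find the exact worst-case constant for every gauge when $r=0$.

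**Key Words.** Global optimization, DC decompositions, gauges, Lipschitz constants, location theory, goal programming.

## 1. Problem Formulation

A DC function has infinitely many representations $g-h$ with $g$ and $h$ convex, and they are not equally useful in global optimization (Ref. 1). Bounds are obtained by replacing $h$ with affine or polyhedral functions, and the error scales with $h$. Hartman's theorem (Ref. 2) tells us that compositions remain DC under mild assumptions. We ask how small their decompositions can be made.

Let $\gamma$ be a nonzero gauge on $\mathbb R^m$,
$$\gamma(y)=\max\{\langle u,y\rangle:u\in B^0\},$$
where the polar ball $B^0$ is compact, convex, and contains the origin. Let $f=(f_1,\dots,f_m)$ be defined on a convex set $\Omega\subset\mathbb R^n$, with $f_i=f_i^+-f_i^-$ and $f_i^\pm$ convex. Put
$$s_i=f_i^++f_i^-,\qquad M_i=\max\{\gamma(e_i),\gamma(-e_i)\}.$$
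Blanquero and Carrizosa (Ref. 3, Proposition 1.1) proved that $(\gamma\circ f+h)-h$ is a DC decomposition for
$$h=\sum_{i=1}^mM_is_i.\tag{1}$$
A recent rule of Fatemi, Maskan, Yurtsever, and Sra (Ref. 4, Proposition 3.4), applied to a gauge, lowers the coefficients to
$$h=\sum_{i=1}^m[\gamma(-e_i)f_i^++\gamma(e_i)f_i^-].\tag{2}$$
Veselý and Zajíček (Refs. 5–6) have a general composition rule based on a control function of $f$. Monotonic norms and the Euclidean norm are also treated in Refs. 7–8.

Throughout, $\Omega$ lies in the Euclidean ball of radius $R$ about the origin, and $f_i^+,f_i^-$ are $L_i$-Lipschitz, with $L_i>0$. Then (1) and (2) give Lipschitz constants of order $\sum_iM_iL_i$. To measure what is possible, take $\Omega$ to be the whole ball and define, for $r\ge0$,
$$W(r)=\sup_{f:\ \gamma\circ f\ge r}\ \inf\{\operatorname{Lip}(h):h\text{ and }\gamma\circ f+h\text{ are convex}\}.$$

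We construct a decomposition for every gauge that contains (1) as a special case (Proposition 1.1). Under a quantitative smoothness assumption, it attains the order of $W(r)$ uniformly in $m,n,L,R,r$ (Corollary 1.1). For instance, for the Euclidean norm with all $L_i=1$ and $r>0$, we obtain, up to absolute constants,
$$W(r)\asymp\min\bigl\{m,\ \max\{m^{1/2},\,m^{2/3}(R/r)^{1/3}\}\bigr\}.$$
Rules (1), (2), and the control function rule cannot give such a gain (Remark 1.1). One can also apply the classical rules to the square root of $\sum_if_i^2$, but the resulting estimate carries the full factor $1/r$.

The construction borrows three tools: the DC representation of quadratic infimal convolutions (see Ref. 9), chaining from probability theory (Ref. 10), and the exchange argument for submodular functions (Ref. 11).

**1.1. General Decomposition.** For vectors in $\mathbb R^m$, absolute values, positive parts, and inequalities are taken componentwise. Let $D=\operatorname{conv}(B^0\cup-B^0)$. Its support function is $\max\{\gamma(y),\gamma(-y)\}$, so $|u|\le M$ for $u\in D$.

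For a positive integer $T$, define
$$\Theta(T)=\max\Bigl\{\sum_{t=1}^T\gamma(y^t):|y^t|\le L,\ y^1,\dots,y^T\text{ have disjoint supports}\Bigr\}.\tag{3}$$
Since each $y^t$ may change sign, $\gamma$ can be replaced in (3) by the support function of $D$. Exchanging the maximizations gives
$$\Theta(T)=\max\Bigl\{\sum_{i=1}^mL_i\max_{t\le T}|u_i^t|:u^1,\dots,u^T\in D\Bigr\}.\tag{4}$$
The function $\Theta$ is nondecreasing and equals $\sum_iM_iL_i$ for $T\ge m$. Dropping the smallest summand in (3) shows that $\Theta(T)/T$ is nonincreasing.

We measure the smoothness of $\gamma$ by the numbers
$$\beta_j=\inf\{1-\langle v,y\rangle:\gamma(y)=1,\ u\in\partial\gamma(y),\ v\in B^0,\ u-v\notin2^{-j}D\},\qquad j\ge1.$$
Taking $v=0$ and $\gamma(y)=1\ge\gamma(-y)$ shows that $0\le\beta_j\le1$. Replacing $v$ by $(u+v)/2$ shows that $\beta_{j+1}\le\beta_j/2$. By homogeneity, for $u\in\partial\gamma(y)$ and $v\in B^0$,
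$$\gamma(y)-\langle v,y\rangle<\beta_j\gamma(y)\quad\Longrightarrow\quad u-v\in2^{-j}D.\tag{5}$$

Finally, for $\delta>0$, let
$$E_i^\delta(x)=\sup_{z\in\Omega}\{s_i(x)-s_i(z)-(L_i/\delta)\|x-z\|_2^2\}.$$
This is the gap between $s_i$ and a Moreau envelope of $s_i$. We need two lemmas. Part (a) of the first is the identity on which Ref. 3 rests.

**Lemma 1.1.** Let $w\in\mathbb R^m_+$.

(a) If $|v|\le w$, then $\langle v,f\rangle+\langle w,s\rangle$ is convex and $2\langle w,L\rangle$-Lipschitz.

(b) If $\langle w,L\rangle\le\Lambda$, then $0\le\langle w,E^\delta\rangle\le\Lambda\delta$, and
$$\langle w,E^\delta(x)\rangle+(\Lambda/\delta)\|x\|_2^2=\langle w,s(x)\rangle+\varphi(x),$$
where $\varphi$ is convex and $(2R\Lambda/\delta)$-Lipschitz on $\Omega$.

**Proof.** The function in (a) equals $\sum_i[(w_i+v_i)f_i^++(w_i-v_i)f_i^-]$, and all coefficients are nonnegative.

For (b), we have $0\le E_i^\delta\le\max_{t\ge0}(2L_it-L_it^2/\delta)=L_i\delta$. Moreover,
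$$\varphi(x)=\sum_iw_i\sup_{z\in\Omega}\Bigl\{\frac{L_i}{\delta}\bigl(2\langle x,z\rangle-\|z\|_2^2\bigr)-s_i(z)\Bigr\}+\frac{\Lambda-\langle w,L\rangle}{\delta}\|x\|_2^2.$$
The $i$th supremum is taken over affine functions with slopes of norm at most $2RL_i/\delta$, and $\|x\|_2^2$ is $2R$-Lipschitz on $\Omega$. □

**Lemma 1.2.** Let $u^1,\dots,u^T$ attain (4), and put $\lambda=\max_t|u^t|$. Then $\langle\lambda,L\rangle=\Theta(T)$ and
$$\langle(|u|-\lambda)_+,L\rangle\le\Theta(T)/T,\qquad u\in D.$$

**Proof.** Let $\lambda^{(t)}$ be the same maximum with $u^t$ replaced by $0$. For each $i$, at most one $t$ satisfies $\lambda_i^{(t)}<\lambda_i$. Hence $\sum_t\langle\lambda-\lambda^{(t)},L\rangle\le\Theta(T)$, and some $t$ satisfies
$$\langle\lambda^{(t)},L\rangle\ge\Theta(T)-\Theta(T)/T.$$
Replacing this $u^t$ by $u$ in (4) gives
$$\langle\lambda^{(t)},L\rangle+\langle(|u|-\lambda^{(t)})_+,L\rangle\le\Theta(T).$$
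Since $\lambda\ge\lambda^{(t)}$, the assertion follows. □

Fix $r\ge0$, an integer $J\ge0$, and positive integers $T_1,\dots,T_J$. If $J\ge1$, assume that $r\beta_J>0$. Let $\lambda^j$ be given by Lemma 1.2 for $T=T_j$, and put
$$\eta_j=2^{1-j},\qquad\theta_j=\frac1{j(j+1)},\qquad\Lambda_j=\frac{\eta_j\Theta(T_j)}{T_j},\qquad\delta_j=\frac{r\theta_j\beta_j}{4\Lambda_j}.$$
Let $V$ be the compact set of chains $v=(v^0,\dots,v^J)$ in $B^0$ with $v^0=0$ and $v^j-v^{j-1}\in\eta_jD$. For $v\in V$, define
$$w^j=(|v^j-v^{j-1}|-\eta_j\lambda^j)_+,\qquad P_v(x)=\sum_{j=1}^J\bigl[\theta_j\langle v^j,f(x)\rangle+2\langle w^j,E^{\delta_j}(x)\rangle\bigr].$$

**Proposition 1.1.** For any gauge and any parameters as above, let
$$h(x)=2^{-J}\langle M,s(x)\rangle+2\sum_{j=1}^J\Bigl[\eta_j\langle\lambda^j,s(x)\rangle+\frac{\Lambda_j}{\delta_j}\|x\|_2^2\Bigr]+\max_{v\in V}P_v(x).\tag{6}$$
Then $h$ and $g=\max\{\gamma\circ f,r\}+h$ are convex on $\Omega$, and both are Lipschitz with constant
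$$H=2^{1-J}\Theta(m)+\sum_{j=1}^J\Bigl[8\eta_j\Theta(T_j)+\frac{16R\Lambda_j^2}{r\theta_j\beta_j}\Bigr].\tag{7}$$
In particular, if $\gamma\circ f\ge r$ on $\Omega$, then $g-h$ is a DC decomposition of $\gamma\circ f$. The choice $J=r=0$ gives (1).

**Proof.** Let $h_v$ be the right-hand side of (6) with the maximum replaced by $P_v$, so that $h=\max_vh_v$. Lemma 1.2, applied to $(v^j-v^{j-1})/\eta_j$, gives $\langle w^j,L\rangle\le\Lambda_j$. By Lemma 1.1(b),
$$h_v=\langle\bar v,f\rangle+\langle\bar w,s\rangle+\varphi_v,$$
where
$$\bar v=\sum_j\theta_jv^j,\qquad\bar w=2^{-J}M+2\sum_j(\eta_j\lambda^j+w^j),$$
and $\varphi_v$ is convex with Lipschitz constant $4R\sum_j\Lambda_j/\delta_j$. Since $\Lambda_j\le\eta_j\Theta(T_j)$, we have
$$2\langle\bar w,L\rangle+4R\sum_j\Lambda_j/\delta_j\le H.$$

Put $d=\sum_j|v^j-v^{j-1}|$. Then $|v^j|\le d$ for all $j$, and $|\bar v|\le d$ because $\sum_j\theta_j\le1$. Also, $\bar w\ge2^{-J}M+2d$. By Lemma 1.1(a), each $h_v$ is convex and $H$-Lipschitz. Hence so is $h$.

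If $u\in B^0$ and $u-v^J\in2^{-J}D$, then $|u|\le d+2^{-J}M$, so $|u+\bar v|\le\bar w$. Therefore, all the functions
$$r+h_v\quad(v\in V),\qquad\langle u,f\rangle+h_v\quad(v\in V,\ u\in B^0,\ u-v^J\in2^{-J}D)\tag{8}$$
are convex, $H$-Lipschitz minorants of $g$. It remains to show that, at each $x\in\Omega$, one of them equals $g(x)$.

Let $v$ maximize $P_v(x)$, and put $N=\gamma(f(x))$. If $N<r$, the function $r+h_v$ serves. Otherwise, take $u\in\partial\gamma(f(x))$. We prove by induction that
$$u-v^j\in2^{-j}D,\qquad j=0,\dots,J.\tag{9}$$
This is clear for $j=0$. If it holds for $j-1$, then
$$v'=(v^0,\dots,v^{j-1},u,\dots,u)$$
belongs to $V$. The first $j-1$ summands of $P_v(x)$ and $P_{v'}(x)$ agree. The remaining summands of $P_{v'}(x)$ total at least $\sum_{l=j}^J\theta_lN$. By Lemma 1.1(b), those of $P_v(x)$ total at most
$$\theta_j\langle v^j,f(x)\rangle+\sum_{l=j+1}^J\theta_lN+2\sum_{l=j}^J\Lambda_l\delta_l.$$
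Using the maximality of $v$, together with $\theta_l\le\theta_j$ and $\beta_l\le2^{j-l}\beta_j$, we get
$$\theta_j\bigl(N-\langle v^j,f(x)\rangle\bigr)\le\frac r2\sum_{l=j}^J\theta_l\beta_l<r\theta_j\beta_j\le N\theta_j\beta_j.$$
Now (5) yields (9) for $j$. Thus $\langle u,f\rangle+h_v$ belongs to the family (8), and it equals $g$ at $x$. □

For $r>0$, let $T^*$ be the least positive integer $T$ such that
$$R\,\Theta(T)\le rT^2.\tag{10}$$
For sufficiently smooth gauges, the quantity $\Theta(m)=\sum_iM_iL_i$ can be replaced by $\Theta(T^*)$.

**Proposition 1.2.** Let $r>0$. Suppose that
$$\beta_j\ge b\,2^{-\alpha j}\quad(j\ge1),\qquad\Theta(2T)\le2^\sigma\Theta(T)\quad(T\ge1),$$
where $0<b\le1$, $0\le\sigma\le1$, and $\alpha\sigma<2$. Then the parameters in Proposition 1.1 can be chosen so that $H\le C\,\Theta(T^*)$, where $C$ depends only on $b$ and $\alpha\sigma$.

**Proof.** Take $J=\lceil\log_2m\rceil$ and $T_j=2^{k_j}T^*$, where $k_j$ is the least integer with $4^{k_j}\theta_j\beta_j\ge1$. Then $1\le2^{k_j}\le2(\theta_j\beta_j)^{-1/2}$, so
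$$a_j:=\eta_j\Theta(T_j)/\Theta(T^*)\le2^{1-j+\sigma k_j}\le4b^{-1/2}(j+1)\,2^{-j(1-\alpha\sigma/2)}.$$
By (10),
$$\frac{R\Lambda_j^2}{r\theta_j\beta_j}\le\frac{R\,a_j^2\,\Theta(T^*)^2}{r(T^*)^2}\le a_j^2\,\Theta(T^*).$$
Also, $2^{1-J}\Theta(m)\le2\Theta(m)/m\le2\Theta(1)$. Hence
$$H\le\Bigl[2+\sum_j(8a_j+16a_j^2)\Bigr]\Theta(T^*).$$
The bounds on $a_j$ and their squares are summable. □

In the quadratic case $\alpha=2$, the assumption on $\Theta$ holds automatically with some $\sigma<1$. This follows from a version for gauges of uniform nonsquareness (Ref. 12).

**Lemma 1.3.** For every gauge, $\Theta(2T)\le(2-\beta_1/4)\,\Theta(T)$.

**Proof.** By grouping the $2T$ vectors in (3) into pairs, it suffices to show that
$$\gamma(y^1)+\gamma(y^2)\le(2-\beta_1/4)\max\gamma(\pm y^1\pm y^2).$$
By convexity, each $a_i=\gamma(y^i)$ is at most the maximum on the right. We may therefore assume that this maximum is $1$ and that $\beta_1>0$.

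Suppose that $a_1+a_2>2-\beta_1/4$, so that each $a_i>1-\beta_1/4$. Take $u^i\in\partial\gamma(y^i)$. Then
$$|\langle u^1,y^2\rangle|\le1-a_1,\qquad|\langle u^2,y^1\rangle|\le1-a_2.$$
For $y=y^1+y^2$, it follows that $\langle u^i,y\rangle\ge2a_i-1>1-\beta_1/2$. Hence $1/2<\gamma(y)\le1$ and
$$\gamma(y)-\langle u^i,y\rangle<\beta_1/2<\beta_1\gamma(y).$$
For $u\in\partial\gamma(y)$, (5) gives $u-u^i\in D/2$. Thus $u^1-u^2\in D$, and so $\langle u^1-u^2,y^1-y^2\rangle\le1$. But this scalar product is at least $2(a_1+a_2)-2>3/2$, a contradiction. □

**1.2. Optimality.** The following lower bounds hold for all DC decompositions, however they are obtained.

**Proposition 1.3.** For every gauge and every $n\ge1$:

(a) $W(0)=\sum_i[\gamma(e_i)+\gamma(-e_i)]L_i$.

(b) If $r>0$, then $W(r)\ge\max\{\Theta(1),\ \Theta(T^*)/192\}$.

**Proof.** Our examples depend only on the first coordinate, so we work on $[-R,R]$. Write $\psi=\gamma\circ f$, and suppose that $h$ and $\psi+h$ are convex. Any decrease in the slope of $\psi$ must be matched by an increase in the slope of $h$. The total increase in the slope of $h$ is at most $2\operatorname{Lip}(h)$.

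(a) The upper bound follows from (2). For the lower bound, split $[-R,R]$ into $m$ intervals. Let $f_i$ vanish outside the $i$th interval. Inside it, let $f_i$ be a triangular wave about zero with $K$ full periods and slopes $\pm\varepsilon_i$, where $\varepsilon_i=2L_i/(2K+1)$.

The upward jumps of $f_i'$ total at most $2L_i$, as do the downward jumps. Thus $f_i$ is a difference of convex $L_i$-Lipschitz functions. The slope of $\psi$ drops by $2\varepsilon_i\gamma(e_i)$ at each peak and by $2\varepsilon_i\gamma(-e_i)$ at each trough. Hence
$$\operatorname{Lip}(h)\ge\frac{2K}{2K+1}\sum_i[\gamma(e_i)+\gamma(-e_i)]L_i.$$
Now let $K\to\infty$.

(b) Given $T$, put $\omega=R/T$, $x_t=-R+(2t-1)\omega$, and
$$\tau_t(x)=\max\{\omega,|x-x_t|\}-|x-x_t|,\qquad t=1,\dots,T.$$
For $c\in\mathbb R^m$ and $y^1,\dots,y^T$ feasible in (3), consider $f=c+\sum_t\tau_ty^t$. Each $f_i$ is a difference of convex $L_i$-Lipschitz functions, and at most one $\tau_t$ is nonzero at each point. Comparing the chord slopes on $[x_t-\omega,x_t]$ and $[x_t,x_t+\omega]$ gives
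$$\operatorname{Lip}(h)\ge\frac1\omega\sum_{t=1}^T[\gamma(c+\omega y^t)-\gamma(c)].\tag{11}$$

First take $T=1$, an optimal $y^1$, and $c=ry^1/\Theta(1)$. Then $\psi\ge r$, and (11) gives $W(r)\ge\Theta(1)$. Since $\Theta(T^*)\le T^*\Theta(1)$, this settles the case $T^*\le24$.

For general $T$, choose $c$ with $\gamma(c)=3r\ge\gamma(-c)$, take $u\in\partial\gamma(c)$, and let $y^1,\dots,y^T$ attain (3). There are two possibilities for each $t$.

If $\gamma(-y^t)\le\gamma(y^t)/2$, then, for $a\ge0$ and $z=a\gamma(y^t)$, subadditivity gives
$$\gamma(c+ay^t)\ge\max\{3r-z/2,\ z-3r\}\ge r.$$
Otherwise, change the sign of $y^t$ if necessary so that $\langle u,y^t\rangle\ge0$. This loses at most half of $\gamma(y^t)$ and ensures that $\gamma(c+ay^t)\ge3r$ for $a\ge0$.

After these changes, $\psi\ge r$. Each bracket in (11) is at least $\omega\gamma(y^t)-6r$, so
$$W(r)\ge\Theta(T)/2-6rT^2/R.$$
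If $T^*\ge25$, put $S=T^*-1$ and $T=\lfloor S/24\rfloor$. Since $S$ violates (10),
$$\Theta(T)\ge(T/S)\,\Theta(S)>rTS/R\ge24rT^2/R.$$
Thus $W(r)\ge\Theta(T)/4$. Finally, $T^*\le48T$ gives $\Theta(T)\ge\Theta(T^*)/48$. □

Combining the upper and lower bounds determines the order of $W(r)$.

**Corollary 1.1.** Let $r>0$. In each of the following cases,
$$\Theta(T^*)/192\le W(r)\le C\,\Theta(T^*),$$
and the upper bound is achieved by (6).

(i) The gauge satisfies $\beta_j\ge b\,4^{-j}$ for all $j$, with $0<b\le1$. Here $C$ depends only on $b$.

(ii) The gauge is the $L_p$-norm, $1<p<\infty$. Here $C$ depends only on $p$.

(iii) The gauge is $\gamma(y)=\|Ay\|_2$, with $A$ nonsingular. Here $C$ is absolute, and
$$\Theta(T^*)\le2\,\Theta(1)\max\{1,R\,\Theta(1)/r\}^{1/3}.$$

**Proof.** Case (i) follows from Propositions 1.2–1.3 and Lemma 1.3.

If $\gamma$ is a norm whose dual has modulus of convexity $\delta_*$, evaluating $(u+v)/2$ at $y$ in the definition of $\beta_j$ gives $\beta_j\ge2\delta_*(2^{-j})$. For the $L_q$-norm, it is known (see Ref. 13) that
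$$\delta_*(\eta)\ge(q-1)\eta^2/8\quad(1<q\le2),\qquad\delta_*(\eta)\ge(\eta/2)^q/q\quad(q\ge2).$$
Hence (iii), and (ii) with $p\ge2$, fall under (i). For $p<2$, put $q=p/(p-1)$. Pairing the vectors in (3) and using Hölder's inequality gives $\Theta(2T)\le2^{1/q}\Theta(T)$. Proposition 1.2 then applies with $\alpha=q$ and $\sigma=1/q$.

In (iii), the parallelogram law gives $\Theta(2T)\le\sqrt2\,\Theta(T)$. Thus the least power of two that is at least $\max\{1,R\Theta(1)/r\}^{2/3}$ satisfies (10), and the last estimate follows. □

**Remark 1.1.** Rules (1), (2), and the control function rule produce an $h$ for which $\langle u,f\rangle+h$ is convex for every $u\in B^0$. Such an $h$ also serves for every translate $f+c$. The examples in Proposition 1.3(a) have translates with $\gamma\circ(f+c)\ge r$. Therefore, any rule with this property has worst-case constant at least $\sum_iM_iL_i$, however large $r$ is.

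**Remark 1.2.** Some smoothness assumption is needed. For the $L_1$-norm and the $L_\infty$-norm, take $T=m$, $c=(r,\dots,r)$, and $y^i=L_ie_i$ in (11). This gives $W(r)\ge\sum_iL_i$ for every $r$. We do not determine the order of $W(r)$, $r>0$, for general gauges outside the scope of Proposition 1.2.

**1.3. The $L_p$-Norms.** The maximization in (6) need not be a concave problem. For the $L_p$-norms, there is a simpler formula that can be evaluated by convex programming, with constants independent of $p$.

**Proposition 1.4.** Let $\gamma=\|\cdot\|_p$, where $1<p<\infty$, and let $r>0$. Put
$$q=\frac p{p-1},\qquad\ell=\|L\|_p,\qquad\kappa=\max\Bigl\{1,\frac{(p-1)R\ell}r\Bigr\},\qquad a=\ell\kappa^{-1/(p+1)},\qquad\delta=\frac r{5(p-1)a}.$$
With $c_i(x)=3aE_i^\delta(x)/L_i$, define
$$h(x)=\frac3p\sum_i\Bigl(\frac{L_i}a\Bigr)^{p-1}s_i(x)+\frac{3a}{q\delta}\|x\|_2^2+\max_{\|v\|_q\le1}\Bigl\{\langle v,f(x)\rangle+\frac1q\sum_ic_i(x)|v_i|^q\Bigr\}.\tag{12}$$

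(a) The functions $h$ and $g=\max\{\|f\|_p,r\}+h$ are convex, with Lipschitz constant $36\,\ell\,\kappa^{(p-1)/(p+1)}$.

(b) If all $L_i=1$, then
$$\frac1{24}\le\frac{W(r)}{\min\{m,\ m^{1/p}\kappa^{(p-1)/(p+1)}\}}\le36.$$

**Proof.** (a) Let $h_v$ be the function in (12) with $v$ fixed. Lemma 1.1(b), with $\Lambda=3a/q$, gives
$$h_v=\langle v,f\rangle+\langle\bar w,s\rangle+\varphi_v,\qquad\bar w_i=\frac3p\Bigl(\frac{L_i}a\Bigr)^{p-1}+\frac{3a}{qL_i}|v_i|^q,$$
with $\varphi_v$ convex. Young's inequality gives $\bar w\ge3|v|$. Hence, whenever $|u|\le2|v|$, the function $\langle u,f\rangle+h_v$ is convex, with Lipschitz constant
$$\frac6p\,\ell^pa^{1-p}+\frac{6a}q+\frac{30(p-1)Ra^2}{qr}\le\Bigl(\frac6p+\frac{36}q\Bigr)\ell\kappa^{(p-1)/(p+1)}\le36\,\ell\kappa^{(p-1)/(p+1)}.$$

As in Proposition 1.1, it remains to show the following. If $N=\|f(x)\|_p\ge r$ and $v$ is a maximizer in (12), then $u=\nabla\gamma(f(x))$ satisfies $|u|\le2|v|$.

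We omit the argument $x$. The Karush–Kuhn–Tucker conditions give $\mu\ge0$ with $\mu(1-\|v\|_q^q)=0$ and
$$f_i=(\mu-c_i)|v_i|^{q-1}\operatorname{sgn}v_i.$$
Multiplying by $v_i$, summing, and using $0\le c_i\le3a\delta$, we obtain $\mu\le N+3a\delta$. By maximality, $v_if_i\ge0$. Thus $\mu>c_i$ whenever $f_i\ne0$, and $|f_i|\le\mu|v_i|^{q-1}$ for all $i$. Consequently,
$$|u_i|=(|f_i|/N)^{p-1}\le(1+3a\delta/r)^{p-1}|v_i|\le e^{3/5}|v_i|\le2|v_i|.$$

(b) The upper bound follows from (a) and (1). If $\kappa<2$, the lower bound follows from $W(r)\ge\Theta(1)=m^{1/p}$. Otherwise, put
$$T=\bigl\lfloor\min\{m,(\kappa/2)^{p/(p+1)}\}\bigr\rfloor,\qquad k=\lfloor m/T\rfloor\ge m/(2T).$$
Take $\omega$ and $x_t$ as in Proposition 1.3. For each $t$, let $k$ components of $f$ equal $(2p\omega-|x-x_t|)_+$, and let the remaining components vanish. Every point of $[-R,R]$ is within $\omega$ of some $x_t$, so
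$$\psi:=\|f\|_p\ge k^{1/p}p\omega\ge\tfrac12\,p\ell R\,T^{-(p+1)/p}\ge r.$$
On the other hand,
$$\psi(x_t)^p\le k(2p\omega)^p\sum_{j\in\mathbb Z}(1-|j|/p)_+^p\le k(2p\omega)^p\sum_{j\in\mathbb Z}e^{-|j|}\le3k(2p\omega)^p.$$
The $p$th powers of the components not centered at $x_t$ are differentiable there. Hence the slope of $\psi$ drops at $x_t$ by
$$2k\,[2p\omega/\psi(x_t)]^{p-1}\ge\tfrac23k^{1/p}.$$
Every decomposition therefore has $\operatorname{Lip}(h)\ge Tk^{1/p}/3\ge m^{1/p}T^{1/q}/6$. Since $T\ge\frac14\min\{m,\kappa^{p/(p+1)}\}$, the lower bound follows. □

To evaluate (12), one computes a Moreau envelope of each $s_i$. The substitution $t_i=|v_i|^q$ then turns the last term into the maximum of the separable concave function
$$\sum_i\bigl(|f_i|\,t_i^{1/q}+c_it_i/q\bigr)$$
over a simplex.

## 2. Applications

We illustrate Proposition 1.4 in the two fields considered in Ref. 3. The comparisons concern Lipschitz constants and numbers of subproblems for large $m$. We make no claim about running times.

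**2.1. Facility Location.** Suppose that $m$ users are located at points $a_i$ of a disc $\Omega\subset\mathbb R^2$ of radius $R$, and that user $i$ is currently served at distance $d_i$. After a new facility opens at $x$, this user travels
$$f_i(x)=\min\{\|x-a_i\|_2,d_i\}=\|x-a_i\|_2-(\|x-a_i\|_2-d_i)_+.$$
Minimizing $\|f\|_p$, $1<p<\infty$, is a compromise between total and maximal travel distance.

Assume that all $d_i\ge\rho>0$, and that no open disc of radius $\rho$ contains more than half of the users. Then $r=\rho(m/2)^{1/p}$ is a lower bound for the objective. Formula (12) gives an exact DC decomposition with Lipschitz constant
$$36\,m^{1/p}\max\{1,\ 2(p-1)R/\rho\}^{(p-1)/(p+1)}.$$

In contrast, the function in (1) is $\sum_i\|x-a_i\|_2$ plus a convex function, so its distributional Laplacian on $\Omega$ is at least $m/(2R)$. By the divergence theorem, its Lipschitz constant is at least $m/4$. For fixed $p$ and $R/\rho$, the order thus falls from $m$ to at most $m^{1/p}$ on every such instance.

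**2.2. Multiple-Criteria Decision Making.** Consider the goal programming problem of minimizing $\|f\|_p$, $1<p<\infty$, over a compact convex set $\Omega$. Here $f_i$ is the weighted deviation of the $i$th criterion from its goal, and its convex parts are Lipschitz. If a positive lower bound $r$ for the optimal value is known, (12) decomposes the objective itself. Otherwise, one takes $r$ to be a tolerance, since a minimizer of $\max\{\|f\|_p,r\}$ is $r$-optimal for the original problem.

For fixed $n$, a convex $H$-Lipschitz function on $\Omega$ lies within $\varepsilon$ of a maximum of $O((1+HR/\varepsilon)^{n/2})$ affine functions. This is the functional form of the polytope approximation theorem in Ref. 14. Replacing $h$ by such a maximum reduces the approximate minimization of $g-h$ to that many convex problems.

**Example 2.1.** Let $p=2$ and $R=L_i=1$, and fix $n$, $\varepsilon$, and $r>0$. With (1), the bound on the number of convex problems is $O(m^{n/2})$. With (12), it is $O(m^{n/3})$. If the root mean square deviation from the goals has a known positive lower bound independent of $m$, then $r$ can be taken proportional to $\sqrt m$, and the bound becomes $O(m^{n/4})$.
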